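# A Short Hardness Proof for Constant Capacity Multicommodity Fixed-Charge Network Design

Claude

*Autonomous unpublished manuscript*

**Keywords:** network design, computational complexity, three-dimensional matching

## Abstract

Fixed-charge network design asks for a cheapest choice of arcs and routes serving a given set of commodities. Cui and Mirchandani state that the problem with unit demands and integral flows is NP-complete for every fixed uniform arc capacity $L\ge 2$. This paper gives a short proof covering all these capacities at once. The reduction adds a single node to the incidence graph of a three-dimensional matching instance, and its correctness follows by counting. Hardness holds even for acyclic networks with a common origin, no routing costs, and no path of more than three arcs.

## 1. Introduction

Planners of freight and communication networks save money by letting several commodities share a link whose installation is paid for only once. Link capacities restrict this sharing, so one might hope that very small capacities make the planning problem easy. The network design problem with a constant arc capacity limit (NDCL) captures this question. Each commodity follows one route, and each installed arc carries at most $L$ commodities.

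This paper gives a new proof of the main theorem of Cui and Mirchandani (n.d., Theorems 2 and 3), which says that the decision version of NDCL is NP-complete for every fixed $L\ge2$. Their reduction from three-dimensional matching treats $L=2$. It uses a duplicate of one ground set, two families of dummy commodities with their own sinks, and private bypass paths with perturbed costs. Two exchange lemmas then describe the optimal solutions, and the extension to larger $L$ is asserted without details. We start from the same problem and use no other hardness result. Our construction has no duplicate set, bypass paths or routing costs, and for $L=2$ it has no dummy commodities. One count replaces the exchange arguments.

The construction descends from the reduction of exact cover to Steiner tree in Karp (1972), where a root is joined to one node per set and each set is joined to its elements. Applied to triples, that network sends three commodities over an arc. It therefore handles $L\ge3$, but not $L=2$. Our change is to enter each triple through one of its elements and leave through the other two. Demand forces the two exit elements to be covered, and a tight cut at the origin forces the entry elements to be covered.

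The auxiliary devices have precedents. Bentz et al. (2016, Theorems 4.2–4.4) saturate the arcs at a root and use extra terminals to absorb capacity. They prove hardness of capacitated Steiner tree for uniform capacities of at least 2, but their solutions must be trees, which NDCL does not require. Chakrabarty et al. (2010, Section 3.2) follow a free source arc by one paid arc per choice, in a reduction from label cover with nonuniform capacities.

Two older results also bear on the theorem. First, it can be derived from the hardness of arc-disjoint paths (Even et al., 1976) by subdividing each arc and loading one half with $L-1$ extra commodities. That derivation leaves the work to the hardness proof for routing with capacity one. Second, Garey and Johnson (1979, problem ND32) record that single-commodity fixed-charge flow is NP-complete with capacities at most 2. They credit an unpublished reduction of Even and Johnson from exact cover by 3-sets. The entry contains no proof, so we cannot compare that reduction with ours.

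Section 2 states the model and contains the whole proof. Section 3 extends the result to equal fixed costs, and Section 4 concludes.

## 2. Model and Hardness

### 2.1. Problem Definition

Fix an integer $L\ge2$. An instance consists of a directed graph $G=(N,A)$, nonnegative rational fixed costs $f_a$ and routing costs $c_a$ for $a\in A$, and a set $K$ of commodities. Commodity $k$ sends one unit from $s_k$ to $t_k$. As in the examples of Cui and Mirchandani, several commodities may have the same origin and destination.

Write $A^+(i)$ and $A^-(i)$ for the arcs leaving and entering node $i$. Let $z_a$ indicate that arc $a$ is selected, and let $x_a^k$ indicate that commodity $k$ uses it. The model is

$$\min\ \sum_{a\in A} f_a z_a+\sum_{a\in A}\sum_{k\in K}c_a x_a^k \tag{1}$$

subject to

$$\sum_{a\in A^+(i)}x_a^k-\sum_{a\in A^-(i)}x_a^k=\begin{cases}1& i=s_k,\\ -1& i=t_k,\\ 0&\text{otherwise,}\end{cases}\qquad i\in N,\ k\in K, \tag{2}$$

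$$\sum_{k\in K}x_a^k\le Lz_a,\qquad a\in A, \tag{3}$$

$$x_a^k,\ z_a\in\{0,1\},\qquad a\in A,\ k\in K. \tag{4}$$

The decision version asks whether some feasible solution costs at most a given budget. When $G$ is acyclic, (2) and (4) say exactly that each commodity follows one directed path from its origin to its destination.

### 2.2. Computational Hardness

An instance of three-dimensional matching consists of disjoint sets $U,V,W$, each of size $n$, and a set of triples $T\subseteq U\times V\times W$. A *perfect matching* is a set $M\subseteq T$ that covers each of the $3n$ elements exactly once. Deciding whether one exists is NP-complete (Karp, 1972; Garey and Johnson, 1979, problem SP1).

From such an instance, build the following NDCL instance.

- **Nodes.** There is an origin $s$, a node for each element, and a node for each triple.
- **Arcs.** There is an arc $(s,u)$ for each $u\in U$. Each triple $\tau=(u,v,w)$ contributes the arcs $(u,\tau)$, $(\tau,v)$ and $(\tau,w)$.
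- **Costs.** Each arc $(u,\tau)$ has fixed cost 1. All other fixed costs and all routing costs are 0.
- **Commodities.** One *real* commodity goes from $s$ to each node of $V\cup W$. In addition, $L-2$ *dummy* commodities go from $s$ to each node of $U$.

```
                        ┌────> v
              cost 1    │
  s ────> u ──────────> τ
                        │
                        └────> w
```

*Figure 1: The routes through a triple $\tau=(u,v,w)$.*

Every arc leads from one of the layers $\{s\},\,U,\,T,\,V\cup W$ to the next, so the network is acyclic.

**Lemma 1.** *If $T$ contains a perfect matching, the NDCL instance has a feasible solution of cost $n$.*

*Proof.* Let $M$ be a perfect matching. Send each dummy commodity along its arc $(s,u)$. For each $\tau=(u,v,w)\in M$, send the commodities destined for $v$ and $w$ along $s,u,\tau,v$ and $s,u,\tau,w$. Select the arcs used. Each element lies in exactly one triple of $M$, so every commodity receives one route, and the selected arcs entering $U$, $T$ and $V\cup W$ carry $L$, 2 and 1 commodities, respectively. The cost is $|M|=n$. □

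**Lemma 2.** *If the NDCL instance has a feasible solution of cost at most $n$, then $T$ contains a perfect matching.*

*Proof.* Let $M$ be the set of triples visited by some route. The arc entering each of them is selected and costs 1, so $|M|\le n$.

Each node of $V\cup W$ receives its commodity from a triple containing it. Hence $M$ covers $V\cup W$.

The dummy commodities destined for $u$ must use $(s,u)$, so each of the $n$ arcs leaving $s$ has room for only two real commodities. There are $2n$ real commodities, so every $u\in U$ is visited by two of them, and they continue to triples containing $u$. Hence $M$ covers $U$.

Thus at most $n$ triples cover all $3n$ elements, and each element is covered exactly once. □

**Theorem 1.** *For every fixed integer $L\ge2$, the decision version of NDCL with arc capacity $L$ is NP-complete. This holds even if the network is acyclic with no path of more than three arcs, all commodities have the same origin, all fixed costs are 0 or 1, and all routing costs are 0.*

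*Proof.* The problem is in NP, since the constraints and the budget can be checked in polynomial time for a given binary vector $(x,z)$. The instance above has $3n+|T|+1$ nodes, $n+3|T|$ arcs and $Ln$ commodities. It is built in polynomial time and meets the stated restrictions. By Lemmas 1 and 2, it has a solution within budget $n$ if and only if $T$ contains a perfect matching. □

**Example for the role of the triple nodes.** Let $n=2$ and

$$T=\{(u_1,v_1,w_2),\ (u_1,v_2,w_1),\ (u_2,v_1,w_1),\ (u_2,v_2,w_2)\}.$$

Any two of these triples meet, so there is no perfect matching. However, every pair of elements from different sets lies in some triple. Suppose that each triple is encoded as a path $u,v,w,u'$ through shared element nodes, with $u'$ a copy of $u$, as the text of Cui and Mirchandani describes. The network then contains the disjoint paths $u_1,v_1,w_1,u_1'$ and $u_2,v_2,w_2,u_2'$, although the first corresponds to no triple. That encoding needs a further step to exclude such mixed paths. In Figure 1 the issue does not arise, because each real commodity passes through exactly one triple node.

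## 3. Strengthening the Hardness Result

The free arcs are only a convenience. The same network shows that minimizing the number of selected arcs is already hard.

**Proposition 1.** *For every fixed integer $L\ge2$, Theorem 1 remains true when every fixed cost equals 1.*

*Proof.* Give each arc of the construction fixed cost 1, and set the budget to $4n$. The solution in Lemma 1 selects $n+n+2n=4n$ arcs.

Conversely, a feasible solution must select all $n$ arcs leaving $s$, since they carry $Ln$ commodities. It must also select an arc entering each of the $2n$ nodes of $V\cup W$. If it selects at most $4n$ arcs, then at most $n$ of them enter $T$. Under the original costs it therefore costs at most $n$, and Lemma 2 gives a perfect matching. □

## 4. Conclusions

For every fixed $L\ge2$, the NP-completeness of NDCL follows from the incidence graph of a three-dimensional matching instance with one added origin. The budget allows $n$ triples, the destinations make them cover two of the ground sets, and the capacity at the origin makes them cover the third. Since these instances are so restricted, a common origin, equal fixed costs and routes of at most three arcs do not together yield a polynomial-time exact algorithm unless P = NP.

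## References

Bentz, C., Costa, M.-C., Hertz, A., 2016. On the edge capacitated Steiner tree problem. arXiv:1607.07082.

Chakrabarty, D., Chekuri, C., Khanna, S., Korula, N., 2010. Approximability of capacitated network design. arXiv:1009.5734.

Cui, T., Mirchandani, P., n.d. Constant capacity multicommodity fixed-charge network design problems. Manuscript, University of Pittsburgh.

Even, S., Itai, A., Shamir, A., 1976. On the complexity of timetable and multicommodity flow problems. SIAM Journal on Computing 5, 691–703.

Garey, M.R., Johnson, D.S., 1979. Computers and Intractability: A Guide to the Theory of NP-Completeness. W.H. Freeman, San Francisco.

Karp, R.M., 1972. Reducibility among combinatorial problems, in: Miller, R.E., Thatcher, J.W. (Eds.), Complexity of Computer Computations. Plenum Press, New York, pp. 85–103.
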